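# The optimal variable cell histogram when the number of cells grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a histogram with $k$ variable cells is fitted to a sample of size $n+1$ from a positive density $f$ on $[0,1]$ by maximizing Kanazawa's (1992) criterion of the sample spacings. We describe this histogram, with its data-driven cutpoints, when $k$ grows with $n$.

Let $f$ be five times continuously differentiable with nonvanishing derivative, and let $\log^2n\le k\le n^{1/5}$. Then the squared Hellinger distance from the histogram to the best $k$-cell approximation of $f$ has exact order $\min(n^{-1/3},k^{-2})$ in probability. In this range the best approximation is therefore recovered, with an error small compared with its own distance to $f$, if and only if $k=o(n^{1/6})$. No estimator improves on this order locally uniformly in $f$.

For nonconstant Lipschitz $f$ and $\log n\le k\le n^\gamma$, $\gamma<1$, we also find the asymptotic value of the distance to $f$ itself. It has three phases and is smallest at an explicit $k$ of order $(n/\log n)^{1/3}$, which a penalized rule selects. With $k$ of order $n^{1/3}$, half of the cells are spurious.

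*Key words and phrases.* Cube root asymptotics, density estimation, Hellinger distance, histogram, segmentation, spacing.

## 1. Introduction

Let $x_0<\dots<x_n$ be the order statistics of an independent sample of size $n+1$ from an unknown density $f$ on $[0,1]$. For a histogram with equal cells and a smooth $f$, the right number of cells is of order $n^{1/3}$ [Scott (1979), Freedman and Diaconis (1981)], and cross-validation finds it [Rudemo (1982), Stone (1984)]. Kogure (1987) let the width vary from region to region. Kanazawa (1988, 1992) freed the cutpoints altogether and chose them by dynamic programming, as later irregular histograms also do [Rozenholc, Mildenberger and Gather (2010), Simensen, Christensen and Hjort (2025)].

We recall his procedure. Put $T_i=x_i-x_{i-1}$. A *block* $J$ is a set of $|J|$ consecutive indices in $\{1,\dots,n\}$. Its cell $I_J=\bigcup_{i\in J}(x_{i-1},x_i]$ has length $T_J$. A partition $\tau$ into $|\tau|$ blocks has the criterion
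$$\mathcal C(\tau)=\frac1n\sum_{J\in\tau}\frac{\big(\sum_{i\in J}T_i^{1/2}\big)^2}{T_J}.\tag{1}$$
Its histogram $\hat f_\tau$ is the density proportional to $(\sum_{i\in J}T_i^{1/2}/T_J)^2$ on $I_J$ and zero outside $(x_0,x_n]$. Let $\hat\tau_k$ be any maximizer of (1) among partitions with $k$ blocks, and write $\hat f_k$ for its histogram.

Error is measured by $\mathrm{HD}(f,g)=\|f^{1/2}-g^{1/2}\|^2$, with the norm of $L_2[0,1]$. Put $s=f^{1/2}$. For a partition $t$ of $[0,1]$ into intervals, let $\Pi_t$ average over its cells, and let $b(t)=\|s-\Pi_ts\|^2$. Let $t^0$ minimize $b$ among partitions with $k$ cells, and put $\alpha_k=b(t^0)$. The *theoretical histogram* $g_k$, given by $g_k^{1/2}=\Pi_{t^0}s/\|\Pi_{t^0}s\|$, is the $k$-cell density closest to $f$. Under the conditions below, $\mathrm{HD}(g_k,f)\sim\alpha_k\sim A/k^2$, where
$$A=\frac1{12}\Big(\int_0^1|s'|^{2/3}\Big)^3 .$$

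Kanazawa proved that $\hat f_k$ converges to $g_k$ when $k$ is fixed. For growing $k$ he treated cutpoints whose ranks are set in advance. He found the best number of cells and the corresponding mean distance to be
$$k_{\rm K}\sim\Big(\frac{2\pi An}{4-\pi}\Big)^{1/3},\qquad \frac32\Big(\frac4\pi-1\Big)\frac{k_{\rm K}}n .\tag{2}$$
He pointed out that this result does not concern the maximizer of (1). Two questions thus remain. For which $k$ does $\hat f_k$ estimate $g_k$? Which $k$ is best for estimating $f$?

On the first question, the closest results known to us concern a single split of a smooth regression function, which is estimated at the rate $n^{-1/3}$ [Bühlmann and Yu (2002), Banerjee and McKeague (2007)]. On the second, there are bounds for related estimators with free cutpoints. These include minimax bounds over step densities [Birgé and Massart (1998), Baraud and Birgé (2016)], oracle inequalities [Lebarbier (2005), Birgé and Massart (2007)] and rates with logarithmic factors [Boysen et al. (2009)]. They do not determine the risk at a given smooth function. Arlot (2019) describes the sharp theory for such large collections of models as widely open. We answer both questions for $\hat f_k$, the first for $k\le n^{1/5}$.

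Here is the heuristic for the first answer. A smooth displacement of size $h$ of all the cutpoints raises $b$ by about $h^2/k^2$. It changes $\Pi_ts$ by about $1/k$ on a set of measure $kh$, so it adds noise of size $(h/kn)^{1/2}$ to the criterion. The two effects balance at $h=kn^{-1/3}$, which equals a cell width when $k=n^{1/6}$.

The cutpoints thus behave like an elastic chain in a Brownian potential. Such chains are studied by Dembin, Elboim and Peled (2025) and by Otto, Palmieri and Wagner (2025). From these papers, and from Dembin, Elboim, Hadas and Peled (2024), we take the idea of comparing the optimum with the optimum in a shifted environment. Their links have independent potentials, and the shift is an exact symmetry. Our cutpoints share one noise process, and a change of variable serves as an approximate symmetry.

For the second answer, note that the largest of the $n/k$ spacings near a cutpoint is about $\log(n/k)$ times a typical one. Giving it a cell of its own raises both the criterion and the loss. This is the familiar source of the logarithms in the bounds above. It takes two extra cutpoints in general, but only one if an existing cutpoint is moved next to that spacing. The competition between these uses of a cutpoint produces three phases.

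We use the exponential representation of the spacings. If $F$ is the distribution function of $f$, then $F(x_i)=(e_0+\dots+e_i)/\nu$, where the $e_i$ are independent standard exponentials and $\nu=e_0+\dots+e_{n+1}$. With $\lambda=\sqrt\pi/2$, the variables $\xi_i=e_i^{1/2}/\lambda-e_i$ are centered. Let $\sigma^2$ be their variance, and put
$$S_J=\sum_{i\in J}\xi_i,\qquad E_J=\sum_{i\in J}e_i,\qquad G(J)=S_J^2/E_J,\qquad G(\tau)=\sum_{J\in\tau}G(J).$$
Let $Y=(\nu T_i)^{-1/2}/\lambda$ on $(x_{i-1},x_i]$. Let $\Pi_\tau$ average over the cells of $\tau$ and vanish outside them. Then $\hat f_\tau^{1/2}=\Pi_\tau Y/\|\Pi_\tau Y\|$. We put
$$M(\tau)=n\|\Pi_\tau Y\|^2=\frac{4n^2}{\pi\nu}\,\mathcal C(\tau),\qquad B(\tau)=n\int_{x_0}^{x_n}(s-\Pi_\tau s)^2 .$$
Refining $\tau$ cannot decrease $M$ or increase $B$.

Each result assumes one of two conditions.

**A1.** $f$ is Lipschitz, positive on $[0,1]$ and not constant.

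**A2.** $f$ is five times continuously differentiable and positive on $[0,1]$, and $f'$ does not vanish there.

Throughout, $\Lambda=\log n$. The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on $n$ or $k$. Sections 2 and 3 state the results, and Section 4 proves them.

## 2. Distance to the theoretical histogram

Put $\Delta=\min(n^{-1/3},k^{-2})$. We write $U\asymp_pa$ if for each $\varepsilon>0$ there is a $C$ such that $\Pr(a/C\le U\le Ca)\ge1-\varepsilon$ for all large $n$, uniformly over the stated range of $k$. Let $\hat t$ be the partition of $[0,1]$ by the $k-1$ interior cutpoints of $\hat f_k$.

**THEOREM 1.** *Assume A2. There is a $k_0$ such that $g_k$ is unique for $k\ge k_0$, and the following hold.*

(i) *For $\log^2n\le k\le n^{1/5}$,*
$$\mathrm{HD}(\hat f_k,g_k)\asymp_p\min(n^{-1/3},k^{-2}).$$
*For $\log^2n\le k\le n^{1/6}$, also $k^{-1}\sum_j|\hat t_j-t_j^0|\asymp_pkn^{-1/3}$.*

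(ii) *For every $k\ge k_0$ and every $n$ there is a density $f_1$, with $\|f_1-f\|_\infty+\|f_1'-f'\|_\infty\le Ck^{-2}$ and $\mathrm{HD}(f_1,f)\le C/n$, that has the following property. For every theoretical histogram $g_{k,1}$ of $f_1$ and every estimator $\tilde g$,*
$$\Pr\nolimits_f\{\mathrm{HD}(\tilde g,g_k)\ge c\Delta\}+\Pr\nolimits_{f_1}\{\mathrm{HD}(\tilde g,g_{k,1})\ge c\Delta\}\ge c .$$

Up to $n^{1/6}$ cells, the order of the error in (i) does not depend on $k$. From there on it is comparable with the distance from $g_k$ to $f$. We have not extended (i) beyond $n^{1/5}$. Part (ii) has no such restriction, and it applies in particular to the number of cells in (2).

Part (i) rests on a Gaussian approximation. For a Brownian motion $W$ put
$$V_W(t)=2\sigma\int_0^1(\Pi_ts-s)\,dW,\qquad \mathcal M_W(t)=-nb(t)+n^{1/2}V_W(t).$$
Call $W$ *regular* if $|W(x)-W(x')|\le C\{\Lambda(|x-x'|+1/n)\}^{1/2}$ on $[0,1]$. For large $C$ this has probability $1-O(n^{-2})$.

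**PROPOSITION 1.** *Assume A2 and $k\le n^{1/5}$. The sample and a standard Brownian motion $W$ can be constructed together so that, with probability $1-O(n^{-2})$, $W$ is regular and*
$$\mathcal M_W(\hat t)\ge\sup_t\mathcal M_W(t)-Cn^{1/4}\Lambda,$$
*the supremum being over partitions with at most $k$ cells.*

## 3. Optimal number of cells

Put $\ell=\ell_k=\log(n/k)$ and
$$m_k=\operatorname{median}\Big\{\frac k2,\ \Big(\frac{2An}{\ell_k}\Big)^{1/3},\ k\Big\},\qquad R_k=\frac A{m_k^2}+\frac{(k-m_k)\ell_k}n,$$
$$k^*=\Big(\frac{3An}{\log n}\Big)^{1/3},\qquad R^*=\frac A{(k^*)^2}=A^{1/3}\Big(\frac{\log n}{3n}\Big)^{2/3}.$$

**THEOREM 2.** *Assume A1. Fix $1/2\le\gamma<1$ and $0<\beta<1-\gamma$. The following hold uniformly on an event of probability $1-O(n^{-2})$.*

(i) *Uniformly over $\log n\le k\le n^\gamma$,*
$$\mathrm{HD}(\hat f_k,f)=(1+o(1))R_k,$$
*and $k-m_k+o(k)$ cells of $\hat f_k$ contain at most $n^\beta$ spacings.*

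(ii) *$\min_{1\le k\le n}\mathrm{HD}(\hat f_k,f)\sim R^*$, and every minimizer satisfies $k\sim k^*$.*

Since $\mathrm{HD}\le2$, the same formulas hold for the mean distance. If $k/k^*\to u\in(0,\infty)$, then
$$\frac{R_k}{R^*}\to\begin{cases}u^{-2},&u\le1,\\ 2u-1,&1\le u\le2,\\ 4u^{-2}+u,&u\ge2.\end{cases}\tag{3}$$
In the first phase nearly all cells serve to approximate $f$. In the second the useful cells stay at about $k^*$ in number, and the additional cells are spurious. In the third, half of the cells are spurious. The choice $k_{\rm K}$ lies in the third phase. Its risk is asymptotically $2\pi\log n/\{9(4-\pi)\}$ times the value in (2). No choice of $k$, even one that uses $f$, gives the rate $n^{-2/3}$.

**EXAMPLE 3.1.** For Kanazawa's quadratic density $3x^2/7$ on $[1,2]$, shifted to $[0,1]$, we have $A=1/28$. Cutpoints of fixed rank give about $0.64n^{1/3}$ cells and distance $0.26n^{-2/3}$. For $\hat f_k$ the optimal values are about $0.47(n/\log n)^{1/3}$ cells and distance $0.16(\log n/n)^{2/3}$.

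The optimum can be attained from the data, with a penalty of the shape used by Lebarbier (2005).

**THEOREM 3.** *Assume A1. Let $\hat k$ maximize*
$$\mathcal C(\hat\tau_k)-\frac\pi4\big(1+(\log n)^{-1/3}\big)\frac kn\log\frac nk$$
*over $1\le k\le n^{1/2}$. On the event of Theorem 2, $\hat k\sim k^*$ and*
$$\mathrm{HD}(\hat f_{\hat k},f)\Big/\min_{1\le k\le n}\mathrm{HD}(\hat f_k,f)\to1 .$$

Two propositions lead to these theorems. Put
$$N=n/k,\qquad r_k=n/k^2+k\Lambda,\qquad \epsilon_n=(\log\Lambda/\Lambda)^{1/2}.$$
Call a block *long* if $|J|\ge N/\Lambda^2$, and *short* otherwise. Both propositions assume A1 and $\Lambda\le k\le n^\gamma$, and they hold on the event $\Omega$ defined in Section 4.

**PROPOSITION 2.** *There is a random $M_1=n+O(\Lambda n^{1/2})$, not depending on $k$, such that for all $\tau$ with $|\tau|\le k$,*
$$M(\tau)=M_1+G(\tau)-B(\tau)+O\big(\epsilon_n\{B(\tau)+r_k\}\big).$$
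*If also $B(\tau)=O(r_k)$, then $n\,\mathrm{HD}(\hat f_\tau,f)=G(\tau)+B(\tau)+o(r_k)$.*

**PROPOSITION 3.** (a) *Let $|\tau|\le k$, let $\tau$ have $m$ long blocks, and put $m'=m+\lceil Ck/\Lambda\rceil$. Then*
$$G(\tau)\le\min(k-m,k/2)\,\ell+Ck\log\Lambda,\qquad n\alpha_{m'}\le B(\tau)+C\{B(\tau)+r_k\}/\Lambda .$$

(b) *For each integer $m$ with $(k+1)/2\le m\le k$ there is a $\tau$ with $k$ blocks such that*
$$G(\tau)\ge(k-m)(\ell-C\Lambda^{1/2}),\qquad B(\tau)\le n\alpha_m+Cr_k/\Lambda .$$

## 4. Proofs

We take $n$ large and begin with estimates used in all the proofs. By Bernstein's inequality and a union bound, with probability $1-O(n^{-2})$, for all $J$ and $i$,
$$|S_J|+\big|E_J-|J|\big|\le C\Lambda|J|^{1/2},\qquad n^{-3}\le e_i\le C\Lambda,\qquad \max_{i\in J}e_i\ge\log(|J|/\Lambda^2).\tag{4}$$
Let $\Omega$ be the event on which (4) and the conclusion of Lemma A.1 hold. We work on $\Omega$.

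By (4), $\nu/n=1+O(\Lambda n^{-1/2})$ and $nT_J\asymp E_J\le C(|J|+\Lambda^2)$. Also $E_J\ge|J|/2$ when $|J|\ge C\Lambda^2$. For smaller blocks use $G(J)\le2|J|/\lambda^2+2E_J$. In both cases $G(J)\le C\Lambda^2$.

Put $Z_J=n\int_{I_J}(Y-s)$. Let $s_i^2$ be the mean of $f$ on the $i$th spacing, so that $T_i=e_i/(\nu s_i^2)$. Then
$$Z_J=\frac n\nu\sum_{i\in J}\frac{\xi_i}{s_i}+O(\Lambda T_J).\tag{5}$$
The sequence $(s_i)_{i\in J}$ has total variation $O(T_J)$. Summation by parts gives $|Z_J|\le C\Lambda|J|^{1/2}$ and
$$|Z_J|(nT_J)^{-1/2}=\{nG(J)/\nu\}^{1/2}+O\big(\Lambda(T_J+|J|/n)\big).$$
Hence, for any family of disjoint blocks,
$$\sum\frac{Z_J^2}{nT_J}=\frac n\nu\sum G(J)+O(\Lambda^2).\tag{6}$$

Let $\bar s_J$ be the mean of $s$ on $I_J$. Expanding the square in $M$ gives
$$M(\tau)=M_0-B(\tau)+X(\tau)+Q(\tau),\qquad X(\tau)=2\sum_{J\in\tau}\bar s_JZ_J,\qquad Q(\tau)=\sum_{J\in\tau}\frac{Z_J^2}{nT_J},\tag{7}$$
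where $M_0=n\int_{x_0}^{x_n}f=n-O(\Lambda)$. Summation by parts gives $|X(\tau)|\le C\Lambda n^{1/2}$.

**PROOF OF PROPOSITION 1.** The $\xi_i$ have exponential moments. By Komlós, Major and Tusnády (1976), there is a Brownian motion $W_0$ with $\max_{i\le n}|\xi_1+\dots+\xi_i-\sigma W_0(i)|\le C\Lambda$ with probability $1-O(n^{-2})$.

On the $i$th spacing, $|nF(x)-i|\le C\Lambda n^{1/2}$. By the modulus of continuity of $W_0$, with probability of the same order,
$$\sup_x\Big|\sum_{1\le i\le n:\ x_i\le x}\xi_i-\sigma W_0(nF(x))\Big|\le Cn^{1/4}\Lambda .$$
Since $F'=s^2$, the process $W(x)=n^{-1/2}\int_0^xs^{-1}\,d\{W_0(nF)\}$ is a standard Brownian motion. Integration by parts in (5) gives
$$Z_{\{1,\dots,i\}}=\sigma n^{1/2}W(x_i)+O(n^{1/4}\Lambda).$$
A summation by parts then gives $X(\tau)=2\sigma n^{1/2}\int\Pi_\tau s\,dW+O(n^{1/4}\Lambda)$. Also $Q(\tau)\le Ck\Lambda^2$ if $|\tau|\le k$.

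For regular $W$, moving the ends of a cell by $O(\Lambda/n)$ changes its contribution to $\mathcal M_W$ by $O(\Lambda)$. Every point of $[0,1]$ is within $O(\Lambda/n)$ of an observation. So if $\tau$ is obtained from $t$ by moving each cutpoint to the nearest observation, (7) gives
$$M(\tau)=c_0+\mathcal M_W(t)+O(n^{1/4}\Lambda),$$
with $c_0$ not depending on $t$. The partition $\hat\tau_k$ maximizes $M$ over $|\tau|\le k$, and the result follows. □

**PROOF OF THEOREM 1.** We use the coordinates $v$, the norm $|\cdot|_*$, the set $\mathcal D$ and the deformations $v^h$ and $W^h$ of Lemmas A.3 and A.4. Uniqueness of $g_k$ is part of Lemma A.3. Put
$$D(v,v')=\|\Pi_vs-\Pi_{v'}s\|^2,\qquad \omega=k\Delta\le1/k,\qquad \Sigma=(n\Delta)^{1/2}.$$
In the range of (i), $\Sigma\ge n^{3/10}$, so the error in Proposition 1 is $o(\Sigma)$.

The difference $V_W(v)-V_W(v')$ has variance $4\sigma^2D(v,v')$. We shall use a consequence of the Gaussian Poincaré inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.20]. For a continuous centered Gaussian process $\Gamma$ on a compact set and a bounded deterministic function $a$,
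$$\operatorname{Var}\sup_v(a_v+\Gamma_v)\le\sup_v\operatorname{Var}\Gamma_v .\tag{8}$$

*Step 1: reduction to $D$.* Let $\Omega'$ be the intersection of $\Omega$ with the event of Proposition 1. On $\Omega'$, comparison with $v^0$ and Lemma A.4 give
$$n\{b(\hat v)-b(v^0)\}\le C\{nk\Lambda\,b(\hat v)\}^{1/2}+Cn^{1/4}\Lambda .\tag{9}$$
Hence $b(\hat v)\le C_1k^{-2}$. We take $C_1$ so large that also $b(v^0)\le C_1k^{-2}$.

Suppose that $b(v)$ and $b(v')$ are $O(k^{-2})$. Then $\|\Pi_vs\|^2=1-b(v)$ and $|b(v)-b(v')|\le CD(v,v')^{1/2}/k$. So normalizing $\Pi_vs$ and $\Pi_{v'}s$ multiplies their squared distance by $1+O(k^{-2})$. Moreover
$$\|\Pi_{\hat\tau_k}Y-\Pi_{\hat v}s\|^2\le Ck\Lambda^2/n=o(\Delta).$$
It therefore suffices to prove (i) with $D(\hat v,v^0)$ in place of HD. For $k>n^{1/6}$ the upper bound follows from $D(\hat v,v^0)\le2b(\hat v)+2b(v^0)$.

*Step 2: a crude bound.* Let $k\le n^{1/6}$, so that $\omega=kn^{-1/3}$ and $\Sigma=n^{1/3}=n\omega^2/k^2$. By (9), $b(\hat v)-b(v^0)=o(k^{-3})$. By Lemma A.3(a), the cell widths of $\hat v$ are $(1+o(1))/k$, and so $\hat v\in\mathcal D$.

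Put $\delta=\hat v-v^0$. The function $\Pi_{\hat v}s-\Pi_{v^0}s$ has at most $2k$ steps and is bounded by $C/k$. Its squared norm is at most $C|\delta|_*/k$ by Lemma A.3(b). Regularity of $W$ and the Cauchy–Schwarz inequality give
$$|V_W(\hat v)-V_W(v^0)|\le C(\Lambda|\delta|_*)^{1/2}+C(\Lambda/n)^{1/2}.$$
By Lemma A.3(a) and Proposition 1,
$$nk^{-2}|\delta|_*^2\le C(n\Lambda|\delta|_*)^{1/2}+o(\Sigma).$$
Thus $|\delta|_*\le C\omega(k\Lambda)^{1/3}$. Since $\omega\le1/k$ and $k\ge\Lambda^2$, we obtain on $\Omega'$
$$|\delta|_*^2+|\delta|_*/k\le C\omega .\tag{10}$$

*Step 3: the upper bound.* Keep $k\le n^{1/6}$, and put $\bar\delta(v)=k^{-1}\sum_j|v_j-v_j^0|$. For $\rho\ge\omega$ define
$$\mathcal S(W)=\sup\{\mathcal M_W(v)-n^{1/2}V_W(v^0):\ v\in\mathcal D,\ \bar\delta(v)\le2\rho\}.$$
By (8) and Lemma A.3(b), $\operatorname{Var}\mathcal S(W)\le Cn\rho/k=C\Sigma^2\rho/\omega$.

Let $\mathcal A_\rho=\Omega'\cap\{\rho/2<\bar\delta(\hat v)\le\rho\}$. Fix $u\in(0,1)$, and deform by $\psi_u$ with $h=\pm\omega$. On $\mathcal A_\rho$ the partition $\hat v^h$ is admissible in the definition of $\mathcal S$. Lemma A.3(c) and (d), Lemma A.4, (10) and Proposition 1 give
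$$\begin{aligned}\mathcal S(W^h)+n^{1/2}V_{W^h}(v^0)&\ge\mathcal M_{W^h}(\hat v^h)\\&\ge\mathcal M_W(\hat v)-6Ank^{-2}h\,\delta(u)-C\Sigma\\&\ge\mathcal S(W)+n^{1/2}V_W(v^0)-6Ank^{-2}h\,\delta(u)-C\Sigma .\end{aligned}$$

Let $w_h$ be the partition that the deformation carries to $v^0$. It is deterministic and lies in $\mathcal D$, and $D(w_h,v^0)\le C\omega/k$. By Lemma A.4, $n^{1/2}|V_{W^h}(v^0)-V_W(w_h)|\le C\Sigma$. Using the sign of $h$ opposite to that of $\delta(u)$, we find on $\mathcal A_\rho$
$$6A\Sigma\,\frac{|\delta(u)|}\omega\le\sum_{h=\pm\omega}\Big\{|\mathcal S(W^h)-\mathcal S(W)|+n^{1/2}|V_W(w_h)-V_W(v^0)|\Big\}+C\Sigma .$$
The variables $\mathcal S(W^h)$ and $\mathcal S(W)$ have the same law. So the right side has expectation at most $C\Sigma(\rho/\omega)^{1/2}$, uniformly in $u$.

On $\mathcal A_\rho$ we have $\int_0^1|\delta(u)|\,du\ge c\bar\delta(\hat v)\ge c\rho$. Taking expectations and integrating over $u$ yields
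$$\Pr(\mathcal A_\rho)\le C(\omega/\rho)^{1/2}.$$
Summing over $\rho=2^i\omega$, $i\ge i_0$, shows that $\bar\delta(\hat v)=O_p(\omega)$. Hence $D(\hat v,v^0)\le C\bar\delta(\hat v)/k=O_p(\Delta)$.

*Step 4: the lower bound.* Let $\Lambda^2\le k\le n^{1/5}$. Fix an integer $m$ and small numbers $\eta,\varepsilon>0$. Take $m$ triangular functions $\psi$ with slopes $\pm1$, whose supports have length $1/(2m)$ and are at least that far apart. Put
$$\mathcal B=\{v:\ b(v)\le C_1k^{-2},\ D(v,v^0)\le\varepsilon\Delta\},$$
and for each $\psi$ put
$$\mathcal S_h(W)=\sup_{v\in\mathcal B}\big[-nb(v^h)+n^{1/2}\{V_W(v)-V_W(v^0)\}\big].$$
By (8), $\operatorname{Var}\mathcal S_h(W)\le C\varepsilon\Sigma^2$. Lemma A.3(c) gives, for every path,
$$\mathcal S_h+\mathcal S_{-h}\ge2\mathcal S_0-Cnh^2k^{-2}.$$
Also $n\omega^2k^{-2}=n\Delta^2\le\Sigma$. So for each $\psi$ there is a deterministic choice of $h=\pm\eta\omega$ with
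$$E\mathcal S_h(W)\ge E\mathcal S_0(W)-C\eta^2\Sigma .$$

Let $\widetilde W$ be the Brownian motion with $\widetilde W^h=W$. It is regular with probability $1-O(n^{-2})$. In that case Lemma A.4 gives $n^{1/2}|V_W(v^h)-V_{\widetilde W}(v)|\le C\Sigma(\Lambda/k)^{1/2}=o(\Sigma)$ on $\mathcal B$. Therefore
$$\sup_v\mathcal M_W(v)-\sup_{v\in\mathcal B}\mathcal M_W(v)\ge\Gamma_\psi+\mathcal S_h(\widetilde W)-\mathcal S_0(W)-o(\Sigma),\tag{11}$$
where $\Gamma_\psi=n^{1/2}\{V_W((v^0)^h)-V_W(v^0)\}$.

The $m$ variables $\Gamma_\psi$ are centered normal. They are independent, because their integrands have disjoint supports. By Lemma A.3(b), their variances are at least $c_m\eta\Sigma^2$. By Chebyshev's inequality, outside an event of probability $Cm\varepsilon/\eta^2$,
$$\mathcal S_h(\widetilde W)-\mathcal S_0(W)\ge-C\eta\Sigma\qquad\text{for all }m\text{ functions }\psi.$$

If $\hat v\in\mathcal B$ and $\Omega'$ occurs, the left side of (11) is $o(\Sigma)$. This forces $\Gamma_\psi\le C\eta\Sigma$ for every $\psi$. Consequently
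$$\Pr\{D(\hat v,v^0)\le\varepsilon\Delta\}\le\big(\tfrac12+C_m\eta^{1/2}\big)^m+Cm\varepsilon/\eta^2+o(1).$$
Choosing $m$, then $\eta$, then $\varepsilon$ makes this as small as we wish. For $k\le n^{1/6}$, the lower bound on the cutpoints follows from $D(\hat v,v^0)\le C\bar\delta(\hat v)/k$. This proves (i).

*Step 5: part (ii).* Take $\psi=\psi_{1/2}$, $h=c\omega$ with $c$ small, and $v'=(v^0)^h$. Since $v^0$ is a stationary point of $b$, Lemma A.3(c) gives $b(v')-b(v^0)\le C\Delta^2$.

For $k/3\le j\le2k/3$, the interval between the $j$th cutpoints of $v^0$ and $v'$ has length of order $\omega$. On it, $\Pi_{v'}s-\Pi_{v^0}s$ is constant and at least $c/k$ in absolute value. Place on each such interval a rescaled copy of a fixed smooth nonnegative bump, with height $a\omega/k^2$ and with the sign of this constant. The sum $q$ of these bumps satisfies
$$\|q\|\le Ca\Delta^{3/2},\qquad \|q\|_\infty+\|q'\|_\infty\le Ca/k^2,\qquad \langle\Pi_{v'}s-\Pi_{v^0}s,\,q\rangle\ge ca\Delta^2 .$$

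Put $f_1=(s+q)^2/\|s+q\|^2$. An optimal partition $v^1$ for $f_1$ maximizes
$$\|\Pi_v(s+q)\|^2=1-b(v)+2\langle\Pi_vs,q\rangle+\|\Pi_vq\|^2 .$$
Compare $v^1$ with $v'$ and use $b(v^1)\ge b(v^0)$. For a large fixed $a$, and then $k_0$ large,
$$2\langle\Pi_{v^1}s-\Pi_{v^0}s,\,q\rangle\ge2ca\Delta^2-C\Delta^2-\|q\|^2\ge ca\Delta^2 .$$
Hence $D(v^1,v^0)\ge c\Delta$. Also $b(v^1)^{1/2}\le b(v^0)^{1/2}+2\|q\|\le C/k$ and $\|q\|\le C\Delta^{3/2}$. So $\mathrm{HD}(g_{k,1},g_k)\ge c\Delta$, as in Step 1.

Finally $\mathrm{HD}(f_1,f)\le C\Delta^3\le C/n$, so the Hellinger affinity of the two sampling distributions is bounded below. Le Cam's two-point argument gives (ii). □

**PROOF OF PROPOSITION 2.** Let $\tau^{(k)}$ have $k$ blocks whose sizes differ by at most one. Then $B(\tau^{(k)})\le Cn/k^2$. We first show that, for $|\tau|\le k$,
$$|X(\tau)-X(\tau^{(k)})|\le C\epsilon_n\{B(\tau)+r_k\}.\tag{12}$$
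The difference equals $2\sum(\bar s_J-\bar s_{J'})Z_K$. The sum is over the at most $2k$ nonempty intersections $K=J\cap J'$ with $J\in\tau$ and $J'\in\tau^{(k)}$.

Each $J$ contains at most two short $K$. For these, $|\bar s_J-\bar s_{J'}|\le C(T_J+1/k)$ and $|Z_K|\le CN^{1/2}$. So the short $K$ contribute at most $CN^{1/2}\le Cr_k\Lambda^{-1/2}$.

List the long $K$ from left to right. Those in odd positions, with the gaps they leave, form a partition into at most $3k$ blocks. All its blocks are long, except possibly the first and the last. The same holds for the even positions. Lemma A.1 therefore gives $\sum_{K\text{ long}}G(K)\le Ck\log\Lambda$. By (6) and the Cauchy–Schwarz inequality, the long $K$ contribute at most
$$C\{B(\tau)+B(\tau^{(k)})\}^{1/2}(k\log\Lambda+\Lambda^2)^{1/2}.$$
Since $k\log\Lambda+\Lambda^2\le C\epsilon_n^2r_k$, this proves (12).

Put $k_1=\lceil k^*\rceil$ and $M_1=M_0+X(\tau^{(k_1)})$. We have $r_{k_1}\le Cr_k$ for every $k$. Applying (12) with the larger of $k$ and $k_1$ shows that $X(\tau^{(k)})-X(\tau^{(k_1)})=O(\epsilon_nr_k)$. Lemma A.1 gives $G(\tau)\le Ck\Lambda$, so $Q(\tau)=G(\tau)+O(\epsilon_nr_k)$ by (6). The first assertion now follows from (7).

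For the second, put $p=\|\Pi_\tau Y\|$. Since $\|s\|=1$,
$$(p-1)^2+p\,\mathrm{HD}(\hat f_\tau,f)=\|\Pi_\tau Y-s\|^2=\{B(\tau)+Q(\tau)+O(\Lambda)\}/n .$$
By (7), $p-1=O(r_k/n+\Lambda n^{-1/2})$. As $r_k=o(n)$ and $\Lambda^2=o(r_k)$, the assertion follows. □

**PROOF OF PROPOSITION 3.** The bound on $G$ in (a) is immediate from Lemma A.1.

For the second bound, note that the complement of the long cells in $[0,1]$ has length at most $C/\Lambda^2$. Attach each of its components of length at most $1/(k\Lambda)$ to an adjacent long cell. Cut the other components into pieces of length between $1/(k\Lambda)$ and $2/(k\Lambda)$. There are at most $Ck/\Lambda$ such pieces, and their total squared error is $O(k^{-2}\Lambda^{-2})$. Lemma A.2(b) bounds the effect of the attachments, and (a) follows.

For (b), divide $[0,1]$ into $\lceil k\Lambda\rceil$ equal windows. Each contains at least $cN/\Lambda$ whole spacings. Since $G(\{i\})=(e_i^{1/2}-1/\lambda)^2$, (4) shows that each window contains a spacing with $G(\{i\})\ge\ell-C\Lambda^{1/2}$. Select one such spacing in each window.

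Mark the windows that contain the cutpoints of an optimal $m$-cell partition. If necessary, mark further windows until $m-1$ are marked. Cut at the left end of the selected spacing in every marked window. In $k-m\le m-1$ of them, cut also at its right end. This gives at most $k$ blocks, and $k-m$ of them are selected single spacings.

Each optimal cutpoint has moved by at most $1/(k\Lambda)$, so Lemma A.2(b) gives the bound on $B$. Further cuts bring the number of blocks to $k$ and preserve both bounds, because $G(J)\ge0$ for every block. □

**PROOF OF THEOREM 2.** The function
$$\Psi_k(m)=nA/m^2-\min(k-m,k/2)\,\ell,\qquad 0<m\le k,$$
has its unique minimum at $m_k$. Write $G$ and $B$ for the values at $\hat\tau_k$. Compare $\hat\tau_k$ with the partition of Proposition 3(b) for $m=\min(k,\lceil m_k\rceil+1)$. Proposition 2, Lemma A.2(a) and the bound $G\le Cr_k$ give first $B=O(r_k)$, and then
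$$B-G\le\Psi_k(m_k)+o(r_k).\tag{13}$$

Let $m'$ be given by Proposition 3(a) for $\hat\tau_k$. Then $\alpha_{m'}=O(r_k/n)\to0$, so $m'\to\infty$. With $\tilde m=\min(k,m')$, we obtain
$$B\ge nA/\tilde m^2-o(r_k),\qquad G\le\min(k-\tilde m,k/2)\,\ell+o(r_k).\tag{14}$$
By (13) and the minimality of $m_k$, both are equalities up to $o(r_k)$, and $\Psi_k(\tilde m)=\Psi_k(m_k)+o(r_k)$.

To prove uniformity in $k$, it suffices to consider sequences along which $\kappa_n=nA/(k^3\ell)$ has a limit in $[0,\infty]$. We have $r_k\asymp nA/k^2+k\ell$ and
$$\frac{\Psi_k(uk)}{nA/k^2+k\ell}=\frac{\kappa_nu^{-2}-\min(1-u,1/2)}{1+\kappa_n}.$$

* If the limit of $\kappa_n$ is positive, the limiting function has a unique minimizer on $(0,1]$ and is infinite at $0$. Hence $\tilde m=m_k+o(k)$.
* If the limit is zero, then eventually $m_k=k/2$ and $\Psi_k(m_k)=-k\ell/2+o(r_k)$. Then (13) and (14) give $B=o(r_k)$ and $G=k\ell/2+o(r_k)$.

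In both cases,
$$B=nA/m_k^2+o(r_k),\qquad G=(k-m_k)\ell+o(r_k),\qquad M(\hat\tau_k)=M_1-\Psi_k(m_k)+o(r_k).\tag{15}$$
Since $nR_k\asymp r_k$, Proposition 2 gives the formula in (i).

Call a block *tiny* if $|J|\le n^\beta$, and let $z_j$ be as in Lemma A.1. Tiny blocks are short. There are three cases.

* If $\kappa_n\to\infty$, there are only $o(k)$ short blocks, and $m_k=k$ eventually.
* If $\kappa_n$ has a finite positive limit, there are $k-m_k+o(k)$ short blocks and $r_k\asymp k\Lambda$. The first bound in (18) and (15) give $\sum_{\rm short}z_j=o(k\Lambda)$. So all but $o(k)$ short blocks are tiny.
* If $\kappa_n\to0$, the second bound in (18) gives $\sum|z_j-z_{j+1}|\ge k\ell-o(k\Lambda)$. Each term is at most $\ell$. It is at most $\ell-c\Lambda$ unless exactly one of the two blocks is tiny. So $k/2+o(k)$ blocks are tiny.

This completes (i).

For (ii), apply (i) with $\gamma=2/3$. The limit in (3) is minimized only at $u=1$. Moreover $R_k/R^*\to\infty$ if $k/k^*$ tends to $0$ or $\infty$. For $k<\Lambda$ we have $\mathrm{HD}(\hat f_k,f)\ge\alpha_{k+2}\ge c/\Lambda^2$.

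For $k>n^{2/3}$, monotonicity of $M$ and (15) give $M(\hat\tau_k)\ge n+cn^{2/3}$. On the other hand, for every $\tau$,
$$n\langle\Pi_\tau Y,s\rangle=n\|\Pi_\tau s\|^2+X(\tau)/2\le n+C\Lambda n^{1/2}.$$
Since $\mathrm{HD}(\hat f_\tau,f)=2-2\langle\Pi_\tau Y,s\rangle/\|\Pi_\tau Y\|$, we obtain $\mathrm{HD}(\hat f_k,f)\ge cn^{-1/3}$. Both lower bounds are of larger order than $R^*$. □

**PROOF OF THEOREM 3.** The rule maximizes $M(\hat\tau_k)-c_nk\ell_k$, where $c_n=(n/\nu)(1+\Lambda^{-1/3})$. Values $k<\Lambda$ are not selected, because for them $M(\hat\tau_k)\le M(\hat\tau_{\lceil\Lambda\rceil})\le M_1-cn/\Lambda^2$.

By (15), $\hat k$ minimizes $\Psi_k(m_k)+k\ell_k+o(r_k)$. This quantity has exact order $r_k$, so $\hat k\asymp k^*$. For $k=uk^*$ its ratio to $nR^*$ converges, locally uniformly in $u$, to $u^{-2}+2u$ on $(0,1]$, to $3$ on $[1,2]$ and to $4u^{-2}+u$ on $[2,\infty)$. Hence
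$$1-o(1)\le\hat k/k^*\le2+o(1),\qquad m_{\hat k}\sim k^*.$$

Write $k=\hat k$, and let $m'$ be given by Proposition 3(a) for $\hat\tau_k$. The preceding proof shows that $m'\sim k^*$. If $m'\ge k$, then $k\sim k^*$.

Otherwise, take the partition $\tau'$ of Proposition 3(b) with both $k$ and $m$ equal to $m'$. By Propositions 2 and 3,
$$M(\hat\tau_k)-M(\tau')\le(k-m')\ell_k+C\epsilon_nk\Lambda .$$
By the definition of $\hat k$, the left side is at least $c_n(k\ell_k-m'\ell_{m'})\ge c_n(k-m')(\ell_k-1)$. It follows that $k-m'\le C\epsilon_n\Lambda^{1/3}k=o(k)$. So again $\hat k\sim k^*$, and Theorem 2 completes the proof. □

## APPENDIX

The first lemma is related to the multiscale bounds of change-point theory [see Verzelen et al. (2023)]. It charges each cutpoint only for the ratio of the sizes of its two blocks.

**LEMMA A.1.** *With probability $1-O(n^{-2})$, every partition with consecutive block sizes $l_1,\dots,l_p$ satisfies*
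$$G(\tau)\le\sum_{j<p}\log_+(l_j/l_{j+1})+C(p\log\Lambda+\Lambda),\tag{16}$$
*where $\log_+=\max(\log,0)$. Consequently, if $\Lambda\le k<n$, $p\le3k$ and*
$$z_j=\log\min(l_j,N)\in[0,\ell],\tag{17}$$
*then*
$$G(\tau)\le\min\Big\{\sum_j(\ell-z_j),\ \frac12\sum_{j<p}|z_j-z_{j+1}|\Big\}+Ck\log\Lambda .\tag{18}$$

PROOF. We first show that $E\exp(2\theta\xi_1-\theta^2e_1)\le1$ for $\theta>-1$. A change of variable turns this expectation into $(1-u)^2Ee^{uR}$, where $u=\theta/(1+\theta)<1$ and $R=2e_1^{1/2}/\lambda$.

The variable $R$ has mean 2 and density $(\pi x/8)e^{-\pi x^2/16}$. This density exceeds the gamma density $xe^{-x}$, which also has mean 2, exactly on a bounded interval. Subtracting from $e^{ux}$ its chord over that interval shows that $Ee^{uR}\le\int_0^\infty e^{ux}xe^{-x}dx=(1-u)^{-2}$, as required.

Now $G(J)=\max_\theta(2\theta S_J-\theta^2E_J)$. Under (4) the maximizer lies in $(-1,Cn^{3/2})$. Let $\Theta$ consist of $0$ and those numbers $\pm(1+1/\Lambda)^j$, $|j|\le4\Lambda^2$, that exceed $-1$. Rounding the maximizer toward zero to a point of $\Theta$ loses at most $G(J)/\Lambda^2+1\le C$. Thus, under (4),
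$$e^{G(J)}\le CU_J,\qquad U_J=\sum_{\theta\in\Theta}\exp(2\theta S_J-\theta^2E_J).$$
We have $EU_J\le C\Lambda^2$, and the $U_J$ are independent for disjoint blocks.

Put $\eta=\Lambda^{-6}$. Under (4), moving the ends of $J$ by at most $\eta|J|$ changes $G(J)$ by $O(1)$. Indeed, nothing moves unless $|J|\ge\Lambda^6$. In that case $G(J)^{1/2}$ changes by $O(\Lambda^{-2})$, while $G(J)^{1/2}\le C\Lambda$.

The *type* of $\tau$ is the sequence $a_j=\lfloor\log_2l_j\rfloor$. Round the $j$th cutpoint down to a multiple of $\lceil\eta2^{\min(a_j,a_{j+1})}\rceil$. This changes $G(\tau)$ by $O(p)$. Given the type and the preceding rounded cutpoint, the $j$th rounded cutpoint has at most $5\eta^{-1}2^{(a_j-a_{j+1})_+}$ possible values. Let $H$ be the product of these numbers.

For each rounded partition, Markov's inequality gives
$$\Pr\Big\{\prod_JU_J>n^3H\Lambda^{4p}\Big\}\le n^{-3}H^{-1}(C/\Lambda^2)^p .$$
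There are at most $(2\Lambda)^p$ types. A union bound over rounded partitions, types and $p$ proves (16).

Finally $\log_+(l_j/l_{j+1})\le(z_j-z_{j+1})_++l_j/N$, and $\sum l_j/N=k$. The sum $\sum(z_j-z_{j+1})_+$ is at most $\sum(\ell-z_j)$. It is also at most $\frac12\sum|z_j-z_{j+1}|+\ell/2$. Since $\ell\le\Lambda\le k$, this gives (18). □

Part (a) of the next lemma is classical in free knot approximation. We include the short proof.

**LEMMA A.2.** *Assume A1.*

(a) *$m^2\alpha_m\to A>0$.*

(b) *On each of at most $k$ disjoint intervals, approximate $s$ by its mean, and let $b_0$ be the total squared error. Extend each interval by at most $\eta/k$ on either side, $\eta\le1$, keeping its value. The added squared error is at most $C\eta(b_0+k^{-2})$.*

PROOF. (a) For a piecewise linear function the claim follows from Hölder's inequality, since a linear piece of length $L$ and slope $a$ with $j$ cells has minimal error $a^2L^3/(12j^2)$. For absolutely continuous $q_1$ and $q_2$,
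$$\alpha_{m+m'}(q_1+q_2)^{1/2}\le\alpha_m(q_1)^{1/2}+\|q_2'\|_1/m' .$$
Approximate $s'$ in $L_1$ by step functions and apply this inequality in both directions.

(b) Let $o_j$ be the oscillation of $s$ on the $j$th interval. As $s$ is Lipschitz, the error on that interval is at least $co_j^3$. Also $o_j^2\le ko_j^3+k^{-2}$. The added error is at most $C(\eta/k)\sum_j(o_j^2+k^{-2})$, which gives the bound. □

For the last two lemmas assume A2, and use the coordinate
$$v(x)=\int_0^x|s'|^{2/3}\Big/\int_0^1|s'|^{2/3}.$$
A partition is identified with the vector $v_j=v(t_j)$, $0\le j\le k$, and has widths $d_j=v_j-v_{j-1}$. Put $\mathcal D=\{v:\max_j|kd_j-1|\le1/2\}$. For a vector $\delta$ with $\delta_0=\delta_k=0$, put
$$\nabla\delta_j=\delta_j-\delta_{j-1},\qquad |\delta|_*^2=k\sum_j(\nabla\delta_j)^2\ge\max_j\delta_j^2 .$$

Let $\psi$ be continuous and piecewise linear with at most three kinks, with $\psi(0)=\psi(1)=0$ and $|\psi'|\le1$. For $|h|\le1/k$ put $v_j^h=v_j+h\psi(v_j)$. The function $\psi_u$ is the one with derivative $\mathbf 1_{[0,u]}-u$.

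**LEMMA A.3.** *The following hold for $k\ge k_0$.*

(a) *$b(v)\asymp\sum d_j^3$, and $b$ has a unique minimizer $v^0$. If $b(v)-b(v^0)\le\eta k^{-3}$ with $\eta\le1$, then $\max_j|kd_j-1|\le C(\eta+1/k)^{1/2}$. On $\mathcal D$,*
$$b(v)-b(v^0)\ge ck^{-2}|v-v^0|_*^2 .$$

(b) *For $v,v'\in\mathcal D$, $D(v,v')\le Ck^{-2}\sum_j|v_j-v_j'|$. If $\max_j|v_j-v_j^0|\le c/k$, then between the $j$th cutpoints of $v$ and $v^0$ the function $\Pi_vs-\Pi_{v^0}s$ is constant and at least $c/k$ in absolute value. In particular $D(v,v^0)\ge ck^{-2}\sum_j|v_j-v_j^0|$.*

(c) *$|\partial_h^2b(v^h)|\le Cb(v)$ for all $v$.*

(d) *Let $v\in\mathcal D$ and $\delta=v-v^0$, and let $\delta(\cdot)$ interpolate linearly the values $\delta(v_j)=\delta_j$. For $\psi=\psi_u$,*
$$\partial_hb(v^h)\big|_{h=0}=6Ak^{-2}\big\{\delta(u)+O(|\delta|_*^2+|\delta|_*/k)\big\}.$$

PROOF. A cell $I$ of length $T$ contributes $(2T)^{-1}\iint_{I^2}\{s(x)-s(x')\}^2\,dx\,dx'$ to $b$. Divide this by $d^3$, where $d$ is the width in the coordinate $v$. The quotient is a positive $C^4$ function of the midpoint and of $T$. It is even in $T$ and equals $A$ at $T=0$. Hence
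$$b(v)=A\sum_jd_j^3+\sum_jd_j^5\chi(v_{j-1},d_j),\qquad \chi\in C^2,\tag{19}$$
and $b(v)\asymp\sum d_j^3$. Under the deformation, $d_j$ becomes $d_j(1+h\bar\psi_j')$, where $\bar\psi_j'$ is the mean of $\psi'$ on the cell. This and (19) give (c).

Let $v_j^*=j/k$ and $y_j=d_j-1/k$. Then
$$\sum d_j^3=k^{-2}+\sum y_j^2(3/k+y_j).$$
Each term of the last sum is at least $2y_j^2/k$, and it is at least $d_j^3/8$ if $d_j>2/k$. If $b(v)\le Ck^{-2}$, then $d_j\le Ck^{-2/3}$. So the terms of the second sum in (19) with $d_j>2/k$ can be absorbed, and
$$b(v)-b(v^*)\ge Ak^{-2}|v-v^*|_*^2-Ck^{-4}.$$
Since $(ky_j)^2\le k|v-v^*|_*^2$, this gives the bound on the widths in (a). It also shows that every minimizer $v^0$ is interior to $\mathcal D$ and satisfies $|v^0-v^*|_*\le C/k$.

On the convex set $\mathcal D$, (19) gives
$$b''(v)[\delta,\delta']=6A\sum_jd_j\nabla\delta_j\nabla\delta_j'+O\big(k^{-4}|\delta|_*|\delta'|_*\big).\tag{20}$$
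This yields uniqueness and the rest of (a).

For (d), use $b'(v^0)=0$ and integrate (20) along the segment from $v^0$ to $v$, with $\delta_j'=\psi_u(v_j)$. Here $|\delta'|_*\le C$, so the derivative equals
$$3A\sum_j(d_j+d_j^0)\,d_j\,\bar\psi_j'\,\nabla\delta_j+O(k^{-4}|\delta|_*).$$
Replacing $(d_j+d_j^0)d_j$ by $2k^{-2}$ costs $O(k^{-2}|\delta|_*(|\delta|_*+1/k))$, by the Cauchy–Schwarz inequality. Finally $\sum_j\bar\psi_j'\nabla\delta_j=\delta(u)$.

For (b), put $\delta=v-v'$. Both step functions are within $C/k$ of $s$. The intervals between corresponding cutpoints have total length at most $C\sum|\delta_j|$. Any other point lies in the $j$th cell of both partitions for some $j$. There the two functions differ by at most $C\min(|\delta_{j-1}|+|\delta_j|,1/k)$. This proves the upper bound. The remaining assertions follow from $|s'|\ge c$. □

Let $\varphi$ be the map $v\mapsto v+h\psi(v)$, written in the coordinate $x$. Define $W^h$ by
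$$\int q\,dW^h=\int(q\circ\varphi)(\varphi')^{1/2}\,dW .$$
The map $q\mapsto(q\circ\varphi)(\varphi')^{1/2}$ is an invertible isometry of $L_2[0,1]$. So $W^h$ is a standard Brownian motion, and $W\mapsto W^h$ is invertible.

**LEMMA A.4.** *If $W$ is regular and $k\le n$, then for all partitions $v$ with $k$ cells,*
$$|V_W(v)|\le C\{k\Lambda b(v)\}^{1/2},\qquad |V_{W^h}(v^h)-V_W(v)|\le C|h|\{k\Lambda b(v)\}^{1/2}.$$

PROOF. Suppose that on each cell a function has supremum norm and total variation at most $d_j$. Integration by parts bounds its integral against $W$ by
$$C\sum_jd_j\{\Lambda(d_j+1/n)\}^{1/2}\le C\{k\Lambda b(v)\}^{1/2}.$$
Applied to a constant multiple of $\Pi_vs-s$, this gives the first inequality.

The difference in the second inequality is $2\sigma$ times the integral of a function that equals, on a cell $I$,
$$\{(\varphi')^{1/2}-1\}(\bar s_{\varphi(I)}-s\circ\varphi)+(\bar s_{\varphi(I)}-\bar s_I-q),\qquad q=s\circ\varphi-s .$$
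Here bars denote means over the indicated intervals. The function $\varphi'-1$ has supremum norm and total variation $O(|h|)$, and $q'=O(|h|)$. Also $\bar s_{\varphi(I)}$ is a mean of $s\circ\varphi$ over $I$ with weights $1+O(|h|)$, so it equals $\bar s_I+\bar q_I+O(|h||I|)$. Both terms therefore have supremum norm and total variation $O(|h||I|)$, and the same bound applies. □

## REFERENCES

ARLOT, S. (2019). Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Statist.* **160**. arXiv:1901.07277.

BANERJEE, M. and MCKEAGUE, I. W. (2007). Confidence sets for split points in decision trees. *Ann. Statist.* **35** 543–574.

BARAUD, Y. and BIRGÉ, L. (2016). Rho-estimators for shape restricted density estimation. *Stochastic Process. Appl.* **126** 3888–3912.

BIRGÉ, L. and MASSART, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4** 329–375.

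BIRGÉ, L. and MASSART, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BOYSEN, L., KEMPE, A., LIEBSCHER, V., MUNK, A. and WITTICH, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.* **37** 157–183.

BÜHLMANN, P. and YU, B. (2002). Analyzing bagging. *Ann. Statist.* **30** 927–961.

DEMBIN, B., ELBOIM, D., HADAS, D. and PELED, R. (2024). Minimal surfaces in random environment. Preprint.

DEMBIN, B., ELBOIM, D. and PELED, R. (2025). Minimal surfaces in strongly correlated random environments. Preprint.

FREEDMAN, D. and DIACONIS, P. (1981). On the histogram as a density estimator: $L_2$ theory. *Z. Wahrsch. Verw. Gebiete* **57** 453–476.

KANAZAWA, Y. (1988). An optimal variable cell histogram. *Comm. Statist. Theory Methods* **17** 1401–1422.

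KANAZAWA, Y. (1992). An optimal variable cell histogram based on the sample spacings. *Ann. Statist.* **20** 291–304.

KOGURE, A. (1987). Asymptotically optimal cells for a histogram. *Ann. Statist.* **15** 1023–1030.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

LEBARBIER, É. (2005). Detecting multiple change-points in the mean of Gaussian process by model selection. *Signal Processing* **85** 717–736.

OTTO, F., PALMIERI, M. and WAGNER, C. (2025). On minimizing curves in a Brownian potential. Preprint.

ROZENHOLC, Y., MILDENBERGER, T. and GATHER, U. (2010). Combining regular and irregular histograms by penalized likelihood. *Comput. Statist. Data Anal.* **54** 3313–3323.

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

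SCOTT, D. W. (1979). On optimal and data-based histograms. *Biometrika* **66** 605–610.

SIMENSEN, O. H., CHRISTENSEN, D. and HJORT, N. L. (2025). Random irregular histograms. arXiv:2505.22034.

STONE, C. J. (1984). An asymptotically optimal histogram selection rule. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 513–520. Wadsworth, Monterey, Calif.

VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.
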